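\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\dt}{\mathrm{det}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Microfoundation Inference from a Single Snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost that strategic agents pay to change their features is usually inferred by comparing populations across deployments, with the agents' benefit assumed known. We ask what can be inferred from one post-deployment distribution alone. For Bregman costs, the answer depends on the smoothness $\beta$ of the Hessian of the published score, relative to the smoothness $s$ of the population. If $\beta\ge s$, every cost fits the data. If $\beta<s$, almost every score identifies the cost and the pre-deployment distribution. With $d\ge2$ features it also identifies the agents' utility for the score, up to a common scale. We then determine the minimax rate, over all scores and estimators, up to logarithmic factors. Drawing the one published score at random moves the threshold for consistent estimation from $s$ to $s+d/2$, and no randomization moves it further. The optimal scores differ from the incumbent score by a vanishing ripple.
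\end{abstract}

\section{Introduction}

A lender publishes a credit score and receives applications. Every applicant has seen the score and adjusted to it. The lender wants to know how costly these adjustments are, how much applicants value a higher score, and what they looked like before adjusting. These three objects form the \emph{microfoundation}, which determines how the population would react to another score \citep{hardt,perdomo}.

\citet{bracale} model the cost as a Bregman divergence and the benefit as known. They estimate the cost by using optimal transport to align several distributions: an \emph{ex-ante} distribution with \emph{ex-post} ones, or several ex-post ones with each other. Our lender has only one distribution, which we call a \emph{snapshot}. In that case the alignment loss is zero for every candidate cost.

We ask whether a snapshot is in fact uninformative. It has as many degrees of freedom as the unknown ex-ante distribution, which suggests that nothing is left over for the cost. However, agents crowd together where the score is concave and spread out where it is convex. Fine features of the score are therefore copied into the ex-post density, with a strength that depends on the cost. The question is when the unknown population can imitate this pattern. Our contributions are the following.

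\begin{enumerate}
\item We locate the threshold for identification (Theorem \ref{thm:id}). A score as smooth as the population reveals nothing about the cost. Almost every rougher score reveals the cost and the ex-ante distribution.
\item We show that the benefit need not be known when $d\ge2$, because the same snapshot identifies it. For $d=1$ this can fail.
\item We find the minimax rates for deterministic and for randomly drawn scores, up to logarithmic factors (Theorem \ref{thm:rate}). Randomization is worth exactly $d/2$ derivatives. In particular, there is a range of smoothness in which no single score identifies the cost, yet one random score estimates it uniformly consistently.
\end{enumerate}

\subsection{Related works}

The model is that of \citet{bracale}. For a parametric potential, a known benefit and two samples, they bound the estimation error by $O(n^{-1/d})$, assuming that the alignment loss is strongly convex. Other methods vary the rule across rounds or individuals \citep{dong,bjork,miller}, or record each agent before and after responding \citep{vo}. \citet{botvinick} recover a general diffeomorphism from its action on more than $2d+1$ generic densities. \citet{rosenfeld} allow one deployment, and guard against the unknown cost instead of estimating it.

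The idea of reading behaviour from an irregularity in one cross-section comes from the literature on bunching \citep{saez}. A notch in a tax schedule identifies a scalar elasticity, while a kink that causes bunching does not unless the population is restricted \citep{blomquist,bertanha}. The closest statistical result that we know is due to \citet{huang}. It gives the minimax risk for a scalar elasticity at one shrinking kink, under a H\"older density of order $s\le1$. The best kink size yields $n^{-s/(2s+1)}$. Our scores have no kinks, so the models are not nested. We treat a nonparametric cost in any dimension and an unknown benefit, and our lower bounds cover every design of a given smoothness.

Several tools are borrowed. The identification proof uses an elementary form of paralinearization \citep{bony}, and a Weierstrass function as a probe in the manner of \citet{hunt}. The random ripple resembles a spread-spectrum watermark \citep{cox}, and the gain of $d/2$ parallels that of randomized quadrature \citep{bakhvalov}. Minimizing the largest of many local moments follows \citet{nemirovski}. The randomized lower bound draws on two ideas: Shavgulidze's quasi-invariant random diffeomorphisms \citep[see][]{bogachev}, and the conversion of a group translation into an adapted shift of the noise \citep{driver}. We prove the finite-sample statement that we need.

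\section{Microfoundations with an unknown benefit}

Agents have ex-ante features $x\sim P$ in $\R^d$. The learner publishes a $C^2$ score $f:\R^d\to\R$. The benefit is $B_f=U\circ f$ for an increasing utility $U$, and the cost is
\[
c_\varphi(x,z)=\varphi(z)-\varphi(x)-\nabla\varphi(x)^\top(z-x).
\]
An agent reports $T_f(x)=\arg\max_z\{B_f(z)-c_\varphi(x,z)\}$. The microfoundation is $(\varphi,U,P)$ and the snapshot is $Q_f=(T_f)_\#P$. In terms of the \emph{net potential} $\psi_f=\varphi-U\circ f$, the first-order condition is
\[
\nabla\psi_f\circ T_f=\nabla\varphi .
\]

We write $C^\gamma$ for the functions with bounded continuous derivatives up to order $\lfloor\gamma\rfloor$, the last being H\"older of order $\gamma-\lfloor\gamma\rfloor$, and $C^\gamma_\loc$ for the local version. Fix $s>0$. A pair $(\varphi,U)$ is \emph{regular at $f$} if $\varphi,U\in C^{s+2}_\loc$, $U'>0$, and $\nabla\varphi$ and $\nabla\psi_f$ are diffeomorphisms of $\R^d$ with positive definite Jacobians. A microfoundation is regular at $f$ if, in addition, $P$ has a positive density $p\in C^s_\loc$. Then $\mu=(\nabla\varphi)_\#P$ has a positive $C^s_\loc$ density, also written $\mu$, and $Q_f$ has density
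\begin{equation}\label{eq:density}
q_f=(\mu\circ\nabla\psi_f)\,\det\nabla^2\psi_f .
\end{equation}

Some ambiguity is unavoidable. Two microfoundations are \emph{equivalent} if they have the same $P$ and, for some constant $\rho>0$, the function $\tilde\varphi-\rho\varphi$ is affine and $\tilde U-\rho U$ is constant on the range of $f$.

\subsection{Why one snapshot can be informative}

\begin{example}[Quadratic cost]
Let $\varphi(z)=z^\top Mz/2$ and $U(y)=y$. The score $\theta^\top z$ translates the population by $M^{-1}\theta$. Since $P$ is unknown, every $M$ fits. Now add the ripple $a\delta^2\cos(v^\top z/\delta)$, with $a$ small. Then
\[
q_f(z)=p\big(z-M^{-1}\theta+a\delta\sin(v^\top z/\delta)M^{-1}v\big)\,\big\{1+a\,v^\top M^{-1}v\,\cos(v^\top z/\delta)\big\}.
\]
The ripple moves each agent by only $O(a\delta)$, but it modulates the density with relative amplitude $a\,v^\top M^{-1}v$. A score bounded in $C^{2+\beta}$ can have $a\asymp\delta^\beta$. A density bounded in $C^s$ can oscillate at this wavelength only with amplitude $O(\delta^s)$.
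\end{example}

For a general microfoundation, the role of $M^{-1}$ is played by the \emph{responsiveness}
\[
\Gamma_f(z)=U'(f(z))\,\{\nabla^2\psi_f(z)\}^{-1}.
\]
At a single point, $\Gamma_f$ cannot distinguish eager agents from agents for whom change is cheap. The two are separated by the requirement that $\nabla^2\psi_f$ be a Hessian. When $d\ge2$, a nonconstant scalar multiple of a positive definite Hessian is never a Hessian.

\section{Learning from one ex-post distribution}\label{sec:method}

For estimation we fix the region $K=[0,1]^d$ and a linear incumbent score, in coordinates where it is $f_0(z)=z_1$. The subscript $0$ refers to $f_0$. Let $0<s\le t$. The class $\mathcal M$ consists of the microfoundations with
\begin{gather*}
\|p\|_{C^s}\le L,\qquad \|\nabla^2\varphi\|_{C^t}\le L,\qquad \|U'\|_{C^{t+1}}\le L,\qquad U'(0)=1,\\
\nabla^2\varphi\succeq I/L,\qquad \nabla^2\psi_0\succeq I/L,\qquad U'\ge 1/L,\qquad q_0\ge1/L\ \text{ on }K .
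\end{gather*}
The condition $U'(0)=1$ fixes the common scale. The subclass $\mathcal M_{\id}$ has the known utility $U(y)=y$. The learner publishes one score from
\[
\mathcal F_\beta=\{f_0+\eta:\ \|\eta\|_{C^{2+\beta}}\le\tau\},\qquad\beta\ge0,
\]
and observes independent reports $Z_1,\dots,Z_n\sim Q_f$. We take $\tau$ small enough that $\nabla^2\psi_f\succeq I/(2L)$ throughout.

Our estimator undoes the response to a ripple and checks that no trace of the ripple remains. Divide $K$ into \emph{blocks} of side $h$, and these into \emph{cells} of side $\delta\le h$. Fix a nonzero $w\in C_c^\infty((0,1)^d)$ orthogonal to all polynomials of degree at most $s$, for instance a high derivative of a bump function.

\begin{algorithm}[ht]
\caption{Undoing a ripple}\label{alg}
\begin{algorithmic}[1]
\State Give each cell $\delta(k+(0,1)^d)$ a sign $\xi_k$. Use $\xi_k=1$ for the deterministic design and independent fair signs for the randomized design.
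\State With $a=\delta^\beta/\log n$, publish $f=f_0+\eta$, where $\eta(z)=a\delta^2\sum_k\xi_k\,w(z/\delta-k)$.
\State For a candidate $(\tilde\varphi,\tilde U)$ in the class and a block $\Lambda$, set
\[
\tilde S=(\nabla\tilde\psi_0)^{-1}\circ\nabla\tilde\psi_f,\qquad
M_\Lambda(\tilde\varphi,\tilde U)=\frac1{a\,nh^d}\sum_{i:Z_i\in\Lambda}\nabla^2\eta\big(\tilde S(Z_i)\big).
\]
\State Return a candidate $(\hat\varphi,\hat U)$ that minimizes $\max_\Lambda\|M_\Lambda\|$ to within $1/n$.
\end{algorithmic}
\end{algorithm}

According to the candidate, $\tilde S(Z_i)$ is what agent $i$ would have reported without the ripple. For the true pair these reports have the smooth density $q_0$, so $M_\Lambda$ is nearly zero. The algorithm never estimates $P$. Searching a countable dense set of candidates makes its output measurable.

\section{Theoretical analysis}

\paragraph{Identifiability of the microfoundation.}
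The first theorem concerns a fixed score and the exact snapshot.

\begin{theorem}\label{thm:id}
Let $s>0$.
\begin{enumerate}
\item[(a)] Let $f\in C^{2+s}_\loc$, and let $Q_f$ come from a microfoundation regular at $f$. Every pair $(\tilde\varphi,\tilde U)$ regular at $f$ is part of a regular microfoundation with the same snapshot.
\item[(b)] Let $\beta\in(0,s)$ be a noninteger. There is an explicit $W\in C^{2+\beta}$ such that, for every $g\in C^{2+\beta}_\loc$ and all but countably many $\lambda\in\R$, the score $f=g+\lambda W$ has the following property. Any two microfoundations that are regular at $f$ and have the same snapshot are equivalent, provided that $d\ge2$ or that they share the same $U$.
\item[(c)] Let $d=1$, let $f\in C^{\max(2,s+1)}_\loc$, and let $(\varphi,U,P)$ be regular at $f$. For every smooth nondecreasing $r$ with $\inf r>0$, some regular microfoundation with $\tilde U'=rU'$ has the same snapshot.
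\end{enumerate}
\end{theorem}

Part (b) is what we mean by ``almost every'' score. Its exceptional set does not depend on the microfoundation. Since $T_f$ is identified, so are the original features of every individual agent. Part (c) shows that the proviso in (b) cannot be dropped. It is a one-snapshot counterpart of an experimental finding of \citet{bracale}, that an estimated cost can compensate for a misspecified benefit. By (b), no such compensation for a wrong utility is possible at almost any rough score once $d\ge2$.

\paragraph{Minimax rates of convergence.}
We use the loss
\[
\ell=\sup_{K}\|\nabla^2\hat\psi_0-\nabla^2\psi_0\|+\sup_{[0,1]}|\hat U'-U'| .
\]
On $\mathcal M_{\id}$ this is $\sup_K\|\nabla^2\hat\varphi-\nabla^2\varphi\|$. Let $\mathcal R_n^{\dt}$ be the infimum, over scores $f\in\mathcal F_\beta$ and all estimators, of the worst-case expected loss. Define $\mathcal R_n^{\ran}$ in the same way, with $f$ drawn from a distribution on $\mathcal F_\beta$ that the learner chooses. The microfoundation is fixed before the draw. All agents and the estimator see the same realized $f$.

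\begin{theorem}\label{thm:rate}
Let $0<s\le t$ and $\beta\ge0$. Fix $L$ sufficiently large and then $\tau>0$ sufficiently small. Consider either $\mathcal M_{\id}$ with $d\ge1$ or $\mathcal M$ with $d\ge2$. Put
\[
\alpha_{\dt}=\frac{t\,(s-\beta)_+}{2st+d\,(s-\beta)_+},\qquad
\alpha_{\ran}=\frac{t}{2t+d}\Big(1-\frac{\beta}{s+d/2}\Big)_+ .
\]
There are $c,C>0$ such that, for $\bullet\in\{\dt,\ran\}$ and all large $n$,
\[
c\,n^{-\alpha_\bullet}(\log n)^{-3}\ \le\ \mathcal R_n^\bullet\ \le\ C\,n^{-\alpha_\bullet}(\log n)^{3/2}.
\]
When $\alpha_\bullet>0$, Algorithm \ref{alg} attains the upper bound. Moreover, $\mathcal R_n^{\dt}\ge c$ if $\beta\ge s$, and $\mathcal R_n^{\ran}\ge c$ if $\beta>s+d/2$.
\end{theorem}

For $d\ge2$, not knowing the utility leaves both exponents unchanged. At $\beta=0$ both equal the regression exponent $t/(2t+d)$, however small $s$ is. Quadratic costs with $U(y)=y$ satisfy the smoothness bounds for every $t$. They can therefore be learned from one snapshot at rate $n^{-1/2+\gamma}$, for every $\gamma>0$ and in every dimension.

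For $s\le\beta<s+d/2$, every score in $\mathcal F_\beta$ falls under Theorem \ref{thm:id}(a), and yet $\mathcal R_n^{\ran}\to0$. The two statements are compatible because the population that disguises a wrong cost must be tailored to the score. A population fixed in advance is unlikely to match a random ripple. The lower bound shows that for $\beta>s+d/2$ there is one random population that disguises the cost against every score.

\paragraph{Impact on predicted responses.}
With a known utility, Taylor's formula gives $|c_{\hat\varphi}(x,z)/c_\varphi(x,z)-1|\le L\ell$ for all $x\ne z$ in $K$.

In general, $\nabla\varphi=\nabla\psi_0+U'(z_1)e_1$, so all marginal costs $\nabla\varphi(z)-\nabla\varphi(x)$ on $K$ are estimated to within $C\ell$. Let $g$ be a new score with $g(K)\subset[0,1]$, $|\nabla g|\le L$ and $\nabla^2\psi_g\succeq I/L$. Suppose that $x,\hat z\in K$ satisfy the estimated first-order condition $\nabla\hat\psi_g(\hat z)=\nabla\hat\varphi(x)$. Then $|\nabla\psi_g(\hat z)-\nabla\varphi(x)|\le C\ell$, and strong convexity gives $|\hat z-T_g(x)|\le C\ell$.

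\section{Summary and discussion}

One post-deployment distribution can determine the cost, the benefit and the original population. What matters is the smoothness of the published score relative to the population. The threshold is $\beta=s$ for a fixed score and $\beta=s+d/2$ for a random one. The optimal designs move each agent by $O(a\delta)\to0$ relative to the incumbent.

The results rely on a common cost and on exact best responses to fine features of the score. \citet{jagadeesan} give reasons to doubt exact best responses, and frictions would limit the usable wavelength. Algorithm \ref{alg} involves a nonconvex search, and we make no claim about its running time or empirical performance. When $U$ is unknown, the sharp rate concerns $\nabla^2\psi_0$ and $U'$, and we do not claim that the implied rate for $T_g$ is optimal. The logarithmic factors remain open, and with them consistency at $\beta=s+d/2$.

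\appendix
\section{Supplementary proofs}

\subsection{Proof of Theorem \ref{thm:id}}

\paragraph{Part (a).}
The response map $\tilde T_f$ of $(\tilde\varphi,\tilde U)$ is a $C^{s+1}_\loc$ diffeomorphism. Hence $\tilde p=(q_f\circ\tilde T_f)\det\nabla\tilde T_f$ is a positive $C^s_\loc$ density, and $\tilde T_f$ pushes it to $Q_f$.

\paragraph{Part (b).}
Let $k=\lfloor\beta\rfloor$. Call $u\in C^\beta_\loc$ \emph{tame at $z_0$} if
\[
|\nabla^ku(z)-\nabla^ku(z_0)|=o(|z-z_0|^{\beta-k})\qquad\text{as }z\to z_0 .
\]
Tame functions form a vector space, which contains $C^{\beta'}_\loc$ for every $\beta'>\beta$. Call $f$ \emph{rough at $z_0$} if $A=0$ is the only symmetric matrix for which $\tr(A\nabla^2f)$ is tame at $z_0$.

\emph{Step 1: the function $\log q_f+\tr\{\Gamma_f(z_0)\nabla^2f\}$ is tame at $z_0$.}
If $u\in C^\beta_\loc$ is vector-valued and $\Phi$ is smooth near its range, then $\Phi\circ u-\nabla\Phi(u(z_0))u$ is tame at $z_0$. For $k=0$ this follows from the differentiability of $\Phi$. For $k\ge1$, the $k$th derivative of this function is
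\[
\{\nabla\Phi(u(z))-\nabla\Phi(u(z_0))\}\nabla^ku(z)
\]
plus a smooth function of $u,\dots,\nabla^{k-1}u$. It therefore differs from its value at $z_0$ by $O(|z-z_0|)$.

By \eqref{eq:density},
\[
\log q_f=\log\mu(\nabla\psi_f)+\log\det\{N-U'(f)\nabla^2f\},\qquad N=\nabla^2\varphi-U''(f)\nabla f\nabla f^\top .
\]
The functions $\log\mu(\nabla\psi_f)$, $N$ and $U'(f)$ lie in $C_\loc^{\min(s,\beta+1)}$, so they are tame. Apply the previous paragraph to $u=(N,U'(f),\nabla^2f)$. The derivative of the log-determinant in its last argument is $-\tr\{\Gamma_f(z_0)\,\cdot\,\}$, which proves the claim.

\emph{Step 2: a function that is rough everywhere.}
Let $(v_j)$ be a periodic sequence of unit vectors such that the matrices $v_jv_j^\top$ span the symmetric matrices. Set
\[
W(z)=\sum_{j\ge1}2^{-(2+\beta)j}\cos(2^jv_j^\top z).
\]
Then $W\in C^{2+\beta}$, because $\sum_j2^{-(\beta-k)j}\min(1,2^jy)\le Cy^{\beta-k}$ for $y>0$.

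Suppose that $u=\tr(A\nabla^2W)$ is tame at $z_0$. Its Taylor remainder of degree $k$ at $z_0$ is $O(|z-z_0|^\beta)$ globally and $o(|z-z_0|^\beta)$ as $z\to z_0$. Fix a vector $v$ of the sequence. Choose a Schwartz function $\chi$ such that $\int e^{i\omega^\top y}\chi(y)\,dy$ equals $1$ at $\omega=v$ and vanishes for $|\omega-v|\ge1/4$. Then $\chi$ annihilates polynomials. Along the indices with $v_j=v$, dominated convergence gives
\[
\tfrac12\,2^{-\beta j}|v^\top Av|=\Big|\int u(z_0+2^{-j}y)\chi(y)\,dy\Big|=o(2^{-\beta j}).
\]
Thus $v^\top Av=0$ for every such $v$, and $A=0$.

\emph{Step 3: most $\lambda$ give roughness on a dense set.}
Fix $z_0$. Let $\mathcal L_f$ send a symmetric matrix $A$ to the class of $\tr(A\nabla^2f)$ modulo functions tame at $z_0$. By Step 2, $\mathcal L_W$ is injective, so it has a linear left inverse $\mathcal L'$. The map $\mathcal L'\mathcal L_{g+\lambda W}=\mathcal L'\mathcal L_g+\lambda\,\id$ acts on a finite-dimensional space and is invertible for all but finitely many $\lambda$. So, for all but countably many $\lambda$, the score $f=g+\lambda W$ is rough at every rational point.

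\emph{Step 4: identification.}
Suppose that two regular microfoundations give the same $q_f$. By Step 1, $\tr[\{\Gamma_f(z_0)-\tilde\Gamma_f(z_0)\}\nabla^2f]$ is tame at $z_0$. Hence $\Gamma_f=\tilde\Gamma_f$ at rational points, and everywhere by continuity. That is,
\[
\nabla^2\tilde\psi_f=\rho\,\nabla^2\psi_f,\qquad\rho=\tilde U'(f)/U'(f).
\]
If $\tilde U=U$, then $\rho=1$. If $d\ge2$, consider the $C^1$ map $\Theta=\nabla\tilde\psi_f\circ(\nabla\psi_f)^{-1}$ on $\R^d$. Its Jacobian is $\rho\circ(\nabla\psi_f)^{-1}$ times the identity. So $\Theta_i$ depends only on $y_i$, and $\Theta_1'(y_1)=\Theta_2'(y_2)$ for all $y$. Hence $\rho$ is constant.

In both cases $\tilde U'(f)=\rho U'(f)$ and $\nabla\tilde\psi_f=\rho\nabla\psi_f+y_0$ for a constant vector $y_0$. It follows that $\nabla\tilde\varphi=\rho\nabla\varphi+y_0$. Therefore $\tilde T_f=T_f$ and $\tilde P=P$.

\paragraph{Part (c).}
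Define $\tilde\varphi$ by $\tilde\varphi''=r(f)\varphi''+r'(f)U'(f)(f')^2\in C^s_\loc$. Direct substitution gives $\tilde\psi_f''=r(f)\psi_f''$. Since $r'\ge0$ and $\inf r>0$, the pair $(\tilde\varphi,\tilde U)$ is regular at $f$. By \eqref{eq:density}, the density of $\tilde\mu=(\tilde\psi_f')_\#Q_f$ satisfies
\[
\tilde\mu\circ\tilde\psi_f'=(\mu\circ\psi_f')/r(f).
\]
Both $\psi_f'$ and $\tilde\psi_f'$ are $C_\loc^{\max(1,s)}$ diffeomorphisms, so $\tilde\mu\in C^s_\loc$. The density $\tilde p=(\tilde\mu\circ\tilde\varphi')\tilde\varphi''$ completes the microfoundation. \qed

\subsection{Proof of the upper bounds in Theorem \ref{thm:rate}}

The loss is bounded on the class, so we may assume $\alpha=\alpha_\bullet>0$. Take
\begin{equation}\label{eq:tuning}
h=n^{-\alpha/t},\qquad
\delta=\begin{cases}n^{-\alpha/(s-\beta)}&\text{(deterministic design)},\\ n^{-1/(2s+d)}&\text{(randomized design)},\end{cases}
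\end{equation}
rounded down to powers of $2$. In both cases $\delta\le h$ and
\begin{equation}\label{eq:balance}
n\,\delta^{2\beta}h^{2t+d}\asymp1 .
\end{equation}
In particular, $nh^d$ grows like a power of $n$. Also $\|\eta\|_{C^{2+\beta}}\le C/\log n$, so $f\in\mathcal F_\beta$ for large $n$. All constants and $o(\cdot)$ terms below are uniform over the class, the signs and the points involved.

We first make Step 4 above quantitative.

\begin{lemma}\label{lem:rigid}
For two pairs in the class, let $\ell$ be the loss between them and $\gamma=\sup_K\|\Gamma_0-\tilde\Gamma_0\|$. Then $c\ell\le\gamma\le C\ell$.
\end{lemma}

\begin{proof}
The upper bound is immediate from the definition of the class. For the lower bound, put $\rho=\tilde U'/U'$, so that $\rho(0)=1$. Inverting $\Gamma_0$ and $\tilde\Gamma_0$ gives
\begin{equation}\label{eq:conformal}
\nabla^2\tilde\psi_0(z)=\rho(z_1)\nabla^2\psi_0(z)+O(\gamma)\qquad(z\in K).
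\end{equation}
It suffices to show that $\rho=1+O(\gamma)$ on $[0,1]$. This is trivial on $\mathcal M_{\id}$. For $d\ge2$, let
\[
\Delta(y)=\partial_2\psi_0(ye_1+e_2)-\partial_2\psi_0(ye_1)\ge1/L,
\]
and define $\tilde\Delta$ likewise. Integrating the $(2,2)$ entry of \eqref{eq:conformal} along $e_2$ gives $\tilde\Delta=\rho\Delta+O(\gamma)$. The $(1,2)$ entry gives $\tilde\Delta'=\rho\Delta'+O(\gamma)$. Hence $\tilde\Delta/\Delta=\rho+O(\gamma)$ and $(\tilde\Delta/\Delta)'=O(\gamma)$, so $\rho(y)-\rho(0)=O(\gamma)$.
\end{proof}

Write $V=\nabla\eta/(a\delta)$ and $\Omega=\nabla^2\eta/a$. Their derivatives of order $i$ are $O(\delta^{-i})$.

Every candidate map $\tilde S$ is a homeomorphism of $\R^d$ that fixes all points outside $K$ and a neighbourhood of every cell boundary. It therefore maps each cell onto itself. Let $S$ be the map of the true pair, and put $X_i=S(Z_i)$. Since $S\circ T_f=T_{f_0}$, the $X_i$ are independent draws from $q_0$ and are independent of the signs. The class bounds give $\|q_0\|_{C^s}\le C$.

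\emph{Step 1: the criterion is small at the truth.}
By the vanishing moments of $w$, the integral of $q_0\Omega$ over cell $k$ is $\xi_k$ times a nonrandom matrix of size $O(\delta^{d+s})$. A block has $(h/\delta)^d$ cells. For the deterministic design, the mean of $M_\Lambda(\varphi,U)$ is thus $O(\delta^s)$, and $\delta^s\asymp(nh^d)^{-1/2}$. For the randomized design, Hoeffding's inequality bounds the conditional mean given the signs by
\[
C\delta^{s+d/2}h^{-d/2}\sqrt{\log n}\asymp\sqrt{\log n/(nh^d)},
\]
except with probability $O(n^{-2})$. Apply Bernstein's inequality to the sample and take a union bound over the at most $n$ blocks. With probability $1-O(1/n)$,
\begin{equation}\label{eq:truth}
\max_\Lambda\|M_\Lambda(\varphi,U)\|\le C\sqrt{\log n/(nh^d)} .
\end{equation}

\emph{Step 2: a coercive quadratic form.}
For symmetric $A$, let $g_A=\delta\,\{\nabla\tr(A\Omega)\}^\top AV$. The signs cancel in this product. By integration by parts, the average of $g_A$ over any cell is
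\[
-\int\{\tr(A\nabla^2w)\}^2\le-c\|A\|^2 .
\]
The inequality holds because $\tr(A\nabla^2w)\equiv0$ forces $\omega^\top A\omega=0$ on the nonempty open set where the Fourier transform of $w$ is nonzero, and hence $A=0$.

On each cell, $q_0\ge1/L$ and $q_0$ varies by $o(1)$. Apply Bernstein's inequality to the block counts and to the finitely many coefficients of the quadratic form $A\mapsto g_A$. With probability $1-O(1/n)$, for all $\Lambda$ and $A$,
\begin{equation}\label{eq:gram}
\#\{i:X_i\in\Lambda\}\le Cnh^d,\qquad \frac1{nh^d}\sum_{X_i\in\Lambda}g_A(X_i)\le-c\|A\|^2 .
\end{equation}

\emph{Step 3: a wrong candidate changes the criterion.}
Let $(\tilde\varphi,\tilde U)$ have loss $\ell\ge h^t\log n$. Put $\chi=\tilde\psi_0-\psi_0$ and $\upsilon=\tilde U-U$. By Lemma \ref{lem:rigid}, there is $z^*\in K$ at which $A=(\Gamma_0-\tilde\Gamma_0)(z^*)$ has $\|A\|\asymp\ell$. Let $\Lambda$ be a block containing $z^*$.

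We use the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/\gamma}\|g\|_{C^\gamma}^{1/\gamma}$, valid on a cube for $\gamma>1$. Since $h\ell^{-1/t}=o(1)$, it gives
\begin{equation}\label{eq:osc}
\sup_{\Lambda}\|\nabla^2\chi-\nabla^2\chi(z^*)\|\le C\ell\,(h\ell^{-1/t})^{\min(t,1)}=o(\ell),\qquad
h\sup_{[0,1]}|\upsilon''|\le Ch\,\ell^{t/(t+1)}=o(\ell).
\end{equation}
For $t\le1$ the first bound is just H\"older continuity.

Take $z\in\Lambda$, and put $x=S(z)$ and $\tilde x=\tilde S(z)$. These three points lie in one cell. By the definition of $S$,
\[
\nabla\psi_0(z)-\nabla\psi_0(x)=\omega,\qquad \omega=U'(f(z))\nabla\eta(z)+\{U'(f(z))-U'(z_1)\}e_1 .
\]
The same relation holds for $\tilde x$, with $\tilde\psi_0$ and $\tilde\omega$. Thus $|z-x|\le Ca\delta$, so $V(z)=V(x)+o(1)$ and
\[
z-x=a\delta\{\Gamma_0(z^*)V(x)+o(1)\}.
\]
We have $f(K)\subset[0,1]$, because $\eta$ vanishes on $\partial K$ and $|\nabla\eta|\le1$. So \eqref{eq:osc} gives $\tilde\omega-\omega=a\delta\{\upsilon'(z_1^*)V(x)+o(\ell)\}$. Subtracting the two relations and using \eqref{eq:osc} again,
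\begin{align*}
\nabla\tilde\psi_0(\tilde x)-\nabla\tilde\psi_0(x)&=\nabla\chi(z)-\nabla\chi(x)-(\tilde\omega-\omega)\\
&=a\delta\big[\{\nabla^2\chi(z^*)\Gamma_0(z^*)-\upsilon'(z_1^*)I\}V(x)+o(\ell)\big].
\end{align*}
The matrix in braces equals $\nabla^2\tilde\psi_0(z^*)A$. The left side is $\{\nabla^2\tilde\psi_0(z^*)+o(1)\}(\tilde x-x)$. Therefore
\[
\tilde x-x=a\delta\{AV(x)+o(\ell)\}.
\]
Since $a=o(1)$, a second-order Taylor expansion gives
\[
\tr\{A\Omega(\tilde x)\}-\tr\{A\Omega(x)\}=a\{g_A(x)+o(\ell^2)\}.
\]
Sum this over the observations in $\Lambda$ and apply \eqref{eq:gram}. We obtain $\tr[A\{M_\Lambda(\tilde\varphi,\tilde U)-M_\Lambda(\varphi,U)\}]\le-ca\ell^2$, and so
\[
\|M_\Lambda(\tilde\varphi,\tilde U)-M_\Lambda(\varphi,U)\|\ge ca\ell .
\]
On the event \eqref{eq:gram}, this holds for all such candidates simultaneously.

\emph{Step 4: conclusion.}
The criterion of the estimator exceeds that of the truth by at most $1/n$. By \eqref{eq:truth}, Step 3 and \eqref{eq:balance}, with probability $1-O(1/n)$,
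\[
\ell\le h^t\log n+Ca^{-1}\sqrt{\log n/(nh^d)}\le Cn^{-\alpha}(\log n)^{3/2}.
\]
The exceptional event contributes $O(1/n)$ to the expected loss. \qed

\subsection{Proof of the lower bounds in Theorem \ref{thm:rate}}

It suffices to work in $\mathcal M_{\id}$. Let $z_c$ be the centre of $K$. Fix a smooth $u_0$ supported in the unit ball, with $\nabla^2u_0(0)=I$. For $h\le h_0$ and $\eps\le ch^t$, where $h_0$ and $c$ are small constants, put
\[
\varphi^0(z)=|z|^2/2,\qquad\varphi^1=\varphi^0+u,\qquad u(z)=\eps h^2u_0\big((z-z_c)/h\big).
\]
The loss between these potentials is at least $\eps$. We use Le Cam's bound \citep[Chapter 2]{tsybakov}: if each potential is given a prior on $P$, and the two resulting laws of the sample are within $1/2$ in total variation, then every estimator has average Bayes risk at least $\eps/8$.

We specify $P$ through $\mu=(\nabla\varphi)_\#P$. Fix a positive density $\nu$ with bounded derivatives of all orders that is constant on $[-4,4]^d$. If $\mu=G_\#\nu$ and $\|G-\id\|_{C^{s+1}}\le1/4$, then both potentials give members of $\mathcal M_{\id}$ for large $L$. This follows from \eqref{eq:density} and $p=\mu(\nabla\varphi)\det\nabla^2\varphi$.

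Given $f=f_0+\eta\in\mathcal F_\beta$, define
\[
\Psi=\id-\nabla f,\qquad R=\id+\nabla u\circ\Psi^{-1}.
\]
Apply the bijection $\Psi+\nabla u$ to each observation. The transformed observation has law $R_\#\mu$ under $(\varphi^0,\mu)$ and law $\mu$ under $(\varphi^1,\mu)$. Our task is therefore to hide the action of $R$.

Let $\mathsf H$ be the Hellinger distance. Let $\mathcal B$ be a ball of radius $Ch$ about $\Psi(z_c)$, with $C$ large. For small $h_0$ it lies in $[-4,4]^d$. If $v$ is supported in $\mathcal B$ and $\|\nabla v\|_\infty\le1/2$, the change of variables formula gives
\begin{equation}\label{eq:hell}
\mathsf H^2\big((\id+v)_\#\nu,\nu\big)\le Ch^d\|\nabla v\|_\infty^2 .
\end{equation}

\paragraph{Calculus at a given scale.}
Fix an integer $m\ge\beta+s+d+3$. For a base $b\ge2$, set
\[
\delta_j=hb^{-j},\qquad\|g\|_j=\sum_{i=0}^m\delta_j^i\|\nabla^ig\|_\infty\qquad(j\ge0).
\]
These norms decrease in $j$, and $\|g\|_{C^\gamma}\le C\delta_j^{-\gamma}\|g\|_j$ for $\gamma\le m$. Until $b$ is fixed, $C$ is independent of $b$, and $C_b$ may depend on it. No constant depends on $j$, $h$ or $f$. Call a map $F$ \emph{moderate} at scale $j$ if $\delta_j^{i-1}\|\nabla^iF\|_\infty\le C$ for $1\le i\le m$. We use three facts, each of which reduces to $\delta_j=1$ by rescaling.
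\begin{enumerate}
\item[(F1)] If $F$ and $F'$ are moderate, then $\|g\circ F\|_j\le C\|g\|_j$ and $\|g\circ F-g\circ F'\|_j\le C\|\nabla g\|_j\|F-F'\|_j$.
\item[(F2)] If $\|\nabla F-I\|_j\le1/2$, then $F$ is a diffeomorphism and $\|\nabla(F^{-1})\|_j\le C$. Hence $\|F^{-1}\circ F'-\id\|_j\le C\|F'-F\|_j$ for moderate $F'$.
\item[(F3)] If $\sum_i\|\nabla F_i-I\|_j\le1$, then $\|\nabla(F_1\circ\dots\circ F_k)-I\|_j\le C\sum_i\|\nabla F_i-I\|_j$, with $C$ independent of $k$. The same holds in the norm of $C^s$.
\end{enumerate}
Fact (F1) follows from the chain rule and integration along the segment from $F'$ to $F$. Fact (F2) follows by differentiating $\nabla(F^{-1})=(\nabla F)^{-1}\circ F^{-1}$ and then using (F1). Both also hold with $m=1$. For (F3), the chain rule gives $\|g\circ F\|\le(1+C\|\nabla F-I\|)\|g\|$ in either norm, when $\|\nabla F-I\|\le1$. Hence
\[
\|\nabla(G\circ F)-I\|\le(1+C\|\nabla F-I\|)\|\nabla G-I\|+\|\nabla F-I\|,
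\]
and we iterate.

\paragraph{Decomposing $R$ into scales.}
Fix a smooth compactly supported kernel of integral one whose moments of orders $1$ to $m$ vanish. Let $\eta_j$ be the convolution of $\eta$ with this kernel at bandwidth $\delta_j$. Define $\Psi_j$ and $R_j$ as above, with $\eta_j$ in place of $\eta$. Taylor's formula gives
\[
\|\nabla^2\eta_j\|_j\le C\tau,\qquad\|\nabla\eta_j-\nabla\eta_{j-1}\|_j\le C_b\delta_j^{1+\beta},\qquad\|\nabla^i(\eta-\eta_j)\|_\infty\le C\delta_j^{2+\beta-i}\quad(i=1,2).
\]
We also have $\|\nabla^2u\|_j\le C\eps$ and $\Psi_j^{-1}-\Psi_{j-1}^{-1}=(\Psi_j^{-1}\circ\Psi_{j-1}-\id)\circ\Psi_{j-1}^{-1}$. So (F1) and (F2) give
\begin{equation}\label{eq:R}
\|R_0-\id\|_0\le C\eps h,\qquad\|\nabla R_j-I\|_j\le C\eps,\qquad\|R_j-R_{j-1}\|_j\le C_b\,\eps\,\delta_j^{1+\beta}.
\end{equation}
The same argument, with $m=1$ and $\Psi$ in place of $\Psi_{j-1}$, gives
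\begin{equation}\label{eq:tail}
\|R-R_j\|_\infty+\delta_j\|\nabla R-\nabla R_j\|_\infty\le C\eps\,\delta_j^{1+\beta}.
\end{equation}
The maps $R$ and $R_j$ equal the identity outside $\mathcal B$.

\paragraph{Deterministic scores.}
Here the populations may depend on $f$. Suppose first that $\beta\ge s$. Take $h=h_0$ and $\eps$ a small constant. Then $\|R-\id\|_{C^{s+1}}\le1/4$, and $(\varphi^0,\nu)$ and $(\varphi^1,R_\#\nu)$ have identical snapshots. Hence $\mathcal R_n^{\dt}\ge c$.

Suppose now that $\beta<s$. Take $h$ and $\delta$ from \eqref{eq:tuning}, $b=2$, $\eps=ch^t$, and $J$ such that $\delta_J=\delta$. By \eqref{eq:R},
\[
\|R_J-\id\|_{C^{s+1}}\le C\eps(h^{-s}+\delta^{\beta-s})\le Cc .
\]
So $(\varphi^1,(R_J)_\#\nu)$ is in the class, and we compare it with $(\varphi^0,\nu)$. By \eqref{eq:tail} and (F2), $R_J^{-1}\circ R=\id+v$ with $\|\nabla v\|_\infty\le C\eps\delta^\beta$. By \eqref{eq:hell} and \eqref{eq:balance},
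\[
n\,\mathsf H^2\big(R_\#\nu,(R_J)_\#\nu\big)\le Cnh^d\eps^2\delta^{2\beta}\le Cc^2 .
\]
For small $c$, Le Cam's bound gives $\mathcal R_n^{\dt}\ge\eps/8\asymp n^{-\alpha_{\dt}}$.

\paragraph{Randomized scores.}
Now the prior must not depend on $f$. We construct one prior on $\mu$ that nearly absorbs $R$ for every $f\in\mathcal F_\beta$, and we use it under both potentials.

\emph{Step 1: the prior.}
Fix $\phi\in C_c^\infty(\R^d)$ such that $\sum_{k\in\mathbb Z^d}g(k)\phi(y-k)=g(y)$ for all polynomials $g$ of degree less than $m$. To obtain one, glue the Lagrange interpolants on the grids $k+\{0,\dots,m-1\}^d$ with a smooth partition of unity that is invariant under integer translations. Put
\[
\Pi_jv=\sum_kv(\delta_jk)\,\phi(\cdot/\delta_j-k).
\]
Subtracting local Taylor polynomials gives the first of the following bounds, and the second is immediate:
\begin{equation}\label{eq:Pi}
\|v-\Pi_jv\|_j\le C\delta_j^m\|\nabla^mv\|_\infty\le Cb^{-m}\|v\|_{j-1},\qquad
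\|\Pi_jv\|_j+\delta_j\|\nabla\Pi_jv\|_j\le C\|v\|_\infty .
\end{equation}

Let $J\ge1$ be the least index with $\delta_J\le n^{-1/(2s+d)}$. For a small constant $\kappa$ and $1\le j\le J$, put
\[
\sigma_j=\kappa j^{-2}\delta_j^{1+s},\qquad F_j=\id+\sum_{k:\ \delta_jk\in[-4,4]^d}\theta_{jk}\,\phi(\cdot/\delta_j-k),\qquad G_j=F_1\circ\dots\circ F_j .
\]
Under the prior $\mathsf P$, all coordinates of the vectors $\theta_{jk}\in\R^d$ are independent, with density $\sigma_j^{-1}\cos^2(\pi y/(2\sigma_j))$ on $[-\sigma_j,\sigma_j]$. Set $\mu_\theta=(G_J)_\#\nu$. We have $\|\nabla F_j-I\|_{C^s}\le C\kappa j^{-2}$, so (F3) gives $\|G_J-\id\|_{C^{s+1}}\le C\kappa$. The prior is therefore supported in the class.

\emph{Step 2: absorbing $R$ one scale at a time.}
Fix $f$. Starting from $G_0=G_0'=\id$, define recursively
\begin{equation}\label{eq:recursion}
R_j\circ G_j=G_j'\circ(\id+v_j),\qquad F_{j+1}'=F_{j+1}+\Pi_{j+1}v_j,\qquad G_{j+1}'=G_j'\circ F_{j+1}' .
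\end{equation}
Thus $v_j$ is the part of $R_j$ that has not yet been absorbed. It depends only on the coefficients of levels $1,\dots,j$.

We claim that $b$, $\kappa$ and $C_1$ can be fixed so that, for all $j\le J$, $v_j$ is supported in $\mathcal B$ and
\begin{equation}\label{eq:claim}
\|v_j\|_j\le E_j:=C_1\eps\big(h\,b^{-j(m-1)}+\delta_j^{1+\beta}\big),
\end{equation}
provided that
\begin{equation}\label{eq:small}
\sum_{j=1}^JE_{j-1}/\delta_j\le\kappa .
\end{equation}

For $j=0$ this is \eqref{eq:R}. Suppose that it holds up to $j-1$. By \eqref{eq:Pi}, $\|\nabla F_i'-I\|_j\le C(\sigma_i+E_{i-1})/\delta_i$ for $i\le j$. By \eqref{eq:small} and (F3), the Jacobians of $G_j$, $G_{j-1}'$ and $G_j'$ are then within $C\kappa$ of $I$ in $\|\cdot\|_j$. In particular, $v_j$ is well defined.

Write $v=v_{j-1}$. From \eqref{eq:recursion},
\[
R_j\circ G_j-G_j'=(R_j-R_{j-1})\circ G_j+G_{j-1}'\circ(F_j+v\circ F_j)-G_{j-1}'\circ(F_j+\Pi_jv).
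\]
The two arguments of $G_{j-1}'$ are moderate, and their difference is
\[
(v-\Pi_jv)\circ F_j+\{(\Pi_jv)\circ F_j-\Pi_jv\}.
\]
By (F1) and \eqref{eq:Pi}, this difference has norm at most
\[
Cb^{-m}E_{j-1}+C(E_{j-1}/\delta_j)\,\sigma_j\le C(b^{-m}+\kappa)E_{j-1}.
\]
Now (F1), (F2) and \eqref{eq:R} give
\[
\|v_j\|_j\le C_b\,\eps\,\delta_j^{1+\beta}+C(b^{-m}+\kappa)E_{j-1}.
\]
Choose $b$ large and then $\kappa$ small, so that $C(b^{-m}+\kappa)\le b^{-(m-1)}/2$. Choose $C_1\ge2C_b$ large enough for the case $j=0$. Since $m-1\ge1+\beta$, we have $b^{-(m-1)}E_{j-1}\le E_j$, and \eqref{eq:claim} follows.

For the support, $v_j(y)\ne0$ requires either that $y$ is within $C\delta_j$ of the support of $v_{j-1}$, or that $G_j(y)$ is in the support of $R_j-R_{j-1}$. Since $\|G_j-\id\|_\infty\le Ch$ and $\sum_{j\ge1}\delta_j\le h$, all supports stay within $Ch$ of $\Psi(z_c)$. This proves the claim. From now on, constants may depend on $b$, $\kappa$ and $C_1$.

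\emph{Step 3: the shifted coefficients have nearly the same law.}
We have $(G_J')_\#\nu=\mu_{\theta'}$, where $\theta_{jk}'=\theta_{jk}+v_{j-1}(\delta_jk)$. The shift at level $j$ is a function of the earlier levels of $\theta$, and so, by induction, of the earlier levels of $\theta'$. It has at most $C(h/\delta_j)^d$ nonzero coordinates, each of size at most $E_{j-1}$.

The square root of the cosine density has a derivative of $L^2$ norm $\pi/(2\sigma_j)$. A shift by $y$ therefore has Hellinger affinity at least $1-C(y/\sigma_j)^2$ with the original density. Multiply the affinities within each level, and integrate out the levels from last to first. The law $\mathsf P'$ of $\theta'$ then satisfies $\mathsf H^2(\mathsf P',\mathsf P)\le C\Sigma$, where
\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{j=1}^J\Big(\frac h{\delta_j}\Big)^d\Big(\frac{E_{j-1}}{\sigma_j}\Big)^2
\le C\eps^2h^{-2s}+C\eps^2h^d\sum_{j=1}^Jj^4\,\delta_j^{2\beta-2s-d}.
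\end{equation}
The first term on the right uses $2m>2s+d+4$.

\emph{Step 4: the remainder is too small to detect.}
Write $R\circ G_J=G_J'\circ(\id+v)$. By \eqref{eq:claim}, \eqref{eq:tail}, and (F1) and (F2) with $m=1$, we have $\|\nabla v\|_\infty\le CE_J/\delta_J$. The support of $v$ lies in $\mathcal B$. Since $n\le\delta_J^{-2s-d}$, \eqref{eq:hell} gives
\[
n\,\mathsf H^2(R_\#\mu_\theta,\mu_{\theta'})\le C(h/\delta_J)^d\big(E_J/\delta_J^{1+s}\big)^2\le C\Sigma .
\]
Compare both mixtures below with $\int\mu_\theta^{\otimes n}\,d\mathsf P'(\theta)$, using this bound for the first and Step 3 for the second. For every $f\in\mathcal F_\beta$,
\[
\mathrm{TV}\Big(\int(R_\#\mu_\theta)^{\otimes n}\,d\mathsf P(\theta),\ \int\mu_\theta^{\otimes n}\,d\mathsf P(\theta)\Big)\le C\sqrt\Sigma .
\]

\emph{Step 5: conclusion.}
Take $h=h_0n^{-\alpha_{\ran}/t}$. Then $J\le C\log n$ and $\delta_J\asymp n^{-1/(2s+d)}$. The left side of \eqref{eq:small} is at most $C\eps(1+\sum_{j\le J}\delta_j^\beta)$.

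If $\beta\le s+d/2$, take $\eps=ch^t(\log n)^{-3}$. Then \eqref{eq:small} holds, and \eqref{eq:Sigma} gives
\[
\Sigma\le Cc^2\big\{1+J^5(\log n)^{-6}\,h^{2t+d}\,n^{1-2\beta/(2s+d)}\big\}\le Cc^2 .
\]
If $\beta>s+d/2$, then $h=h_0$ and the series in \eqref{eq:small} and \eqref{eq:Sigma} are bounded uniformly in $J$. So the constant $\eps=ch_0^t$ satisfies \eqref{eq:small} and gives $\Sigma\le Cc^2$.

For small $c$, Le Cam's bound shows that the average Bayes risk is at least $\eps/8$ for every $f$. Neither the two potentials nor the prior depends on $f$. The bound therefore survives averaging over any distribution of $f$, and $\mathcal R_n^{\ran}\ge\eps/8$. \qed

\end{document}
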